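# Online Region Prediction with Real Teachers: A Proof by One Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

A real teacher reveals only some of the labels, and may reveal them late. Ryabko, Vovk and Gammerman found conditions on such a teacher under which a Transductive Confidence Machine keeps its asymptotic rates of erroneous and uncertain predictions. We give an elementary proof of their theorem at full strength. Swapping the current example with the next one to be taught shows that most terms of a second moment vanish, and counting the remaining terms gives both statements. The proof uses no martingales, conditional probabilities or maximal inequalities.

## 1 Introduction

A region predictor answers each new object with a set of labels. It makes an error if the set misses the true label, and it is uncertain if the set contains several labels. Transductive Confidence Machines (TCMs), now called conformal predictors, control the frequency of errors: if the examples are i.i.d. and each label is revealed straight after its prediction, this frequency tends almost surely to a chosen level $\delta$ [7].

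Ryabko, Vovk and Gammerman [5, Theorem 1] showed that far less feedback is enough. For instance, a teacher who marks one example in ten, a hundred trials late, changes neither the limiting frequency of errors nor the asymptotic frequency of uncertain predictions.

Their proof first replaces the indicators of error and of uncertainty by conditional probabilities. It then compares the conditional probabilities of error with the errors of a TCM that is run on the revealed examples alone, and compares those errors with $\delta$. This takes four applications of the martingale strong law, in two different filtrations, followed by an interpolation between the teaching times.

In this paper we compare the two predictors directly. The difference between their indicators at a given trial changes sign when two examples are swapped. The same swap preserves all but at most one of the differences that precede the latest lesson. The differences are therefore nearly orthogonal, and a short lemma, proved in full, shows that their averages tend to zero. The conditional probabilities, both filtrations and the interpolation disappear, and no law of large numbers is quoted.

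The idea of running a second copy of the predictor on the revealed examples comes from [5], as does the use of the Hewitt–Savage law to define asymptotic uncertainty. Swapping two examples is the classical symmetrisation device, familiar in learning theory from [6]. Our lemma is an instance of the convergence criterion of Davenport, Erdős and LeVeque [1] (see also Lyons [3]). The contribution here is the observation that one swap gives enough orthogonality for this criterion, whatever the delays. The closest related paper is by Nouretdinov and Vovk [4], who characterise calibration in probability; the sufficiency half of their result also follows from our argument (Section 4). A textbook account of the model is in [8, Section 4.3]. As far as we know, these treatments keep to the martingale method.

## 2 Preliminaries

The *examples* $z_t=(x_t,y_t)$, $t\in\mathbb N=\{1,2,\dots\}$, are drawn independently from a distribution $P$ on a measurable space $\mathbf Z=\mathbf X\times\mathbf Y$. Fix an arbitrary significance level $\delta\in(0,1)$, which we omit from the notation. A *region predictor* $\Gamma$ outputs at trial $t$ a set
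$$\Gamma(z_1,\dots,z_{t-1},x_t)\subseteq\mathbf Y .$$
Let $\mathrm{err}_t$ be the indicator that this set misses $y_t$, and $\mathrm{unc}_t$ the indicator that it has more than one element. Both are assumed measurable. Their sums over $t\le n$ are $\mathrm{Err}_n(\Gamma)$ and $\mathrm{Unc}_n(\Gamma)$. The predictor is *well calibrated* if $\mathrm{Err}_n(\Gamma)/n\to\delta$ almost surely, for all $P$ and $\delta$.

A (randomised) *TCM* is built from a measurable rule that assigns real scores to the members of a finite list of examples, so that permuting the list permutes the scores in the same way. For each candidate label $y$, it computes the scores $\alpha_1,\dots,\alpha_t$ of $z_1,\dots,z_{t-1},(x_t,y)$ and includes $y$ in its prediction when
$$\frac{\#\{i:\alpha_i>\alpha_t\}+\tau_t\,\#\{i:\alpha_i=\alpha_t\}}{t}>\delta. \tag{1}$$
The numbers $\tau_t$ are uniform on $[0,1]$ and independent of each other and of the examples. As in [5], we treat $\tau_t$ as a component of $x_t$, ignored by the scores, so the examples remain i.i.d.

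We start from the same two facts about TCMs as [5].

- **Independence** [7]. On any i.i.d. sequence of examples, $\mathrm{err}_1,\mathrm{err}_2,\dots$ are independent, each with mean $\delta$.
- **Invariance.** The set $\Gamma(z_1,\dots,z_{t-1},x_t)$ is unchanged when $z_1,\dots,z_{t-1}$ are permuted.

The second is clear from (1). Of the first we need only a weak form, which is checked directly in Section 4.

## 3 Main Result

A teacher is specified by times $n_1<n_2<\cdots$ and a *learning function*, that is, a fixed injective map $\mathcal L:\{n_1,n_2,\dots\}\to\mathbb N$ with $\mathcal L(n_k)\le n_k$. At the end of trial $n_k$ the predictor is taught the example
$$w_k=z_{\mathcal L(n_k)} .$$
Since $\mathcal L$ is injective, the sequence $w=(w_1,w_2,\dots)$ has distribution $P^\infty$.

Put $n_0=0$. The $k$th *block* consists of the trials $t$ with $n_{k-1}<t\le n_k$. Its length is $g_k=n_k-n_{k-1}$, and $k(t)$ denotes the number of the block containing $t$. The *$\mathcal L$-taught version* $\Gamma^{\mathcal L}$ of $\Gamma$ outputs at trial $t$ the set
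$$\Gamma(w_1,\dots,w_{k(t)-1},x_t).$$

For any region predictor $\Gamma$, let
$$U(\Gamma)=\left[\liminf_{n\to\infty}\frac{\mathrm{Unc}_n(\Gamma)}n,\ \limsup_{n\to\infty}\frac{\mathrm{Unc}_n(\Gamma)}n\right].$$
When this random interval is almost surely constant, we write $U(\Gamma,P)$ for its value.

The condition that [5] imposes on the teacher is
$$\sum_{k}\frac{g_k^2}{n_k^2}<\infty. \tag{2}$$

**Lemma 1** *Assume (2). Let $\xi_1,\xi_2,\dots$ be random variables with values in $[-1,1]$. Suppose that, for each $t$, we have $\mathbb E\,\xi_u\xi_t=0$ for all but at most one $u$ in the blocks preceding that of $t$. Then $S_n=\xi_1+\dots+\xi_n$ is $o(n)$ almost surely.*

**Proof** For each $t$, at most $g_{k(t)}+1\le 2g_{k(t)}$ of the numbers $\mathbb E\,\xi_u\xi_t$ with $u\le t$ are nonzero. Hence
$$\mathbb E\,S_m^2\le 4\sum_{t\le m}g_{k(t)}. \tag{3}$$
Since $\sum_{m\ge t}m^{-3}\le 2/t^2$, this gives
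$$\mathbb E\sum_m\frac{S_m^2}{m^3}\le 8\sum_t\frac{g_{k(t)}}{t^2}\le 8\sum_k\frac{g_k^2}{(n_{k-1}+1)^2}.$$
The last series converges by (2), because (2) forces $n_{k-1}/n_k\to1$. So $\sum_m S_m^2/m^3<\infty$ almost surely.

Given $n$, put $\varepsilon=|S_n|/(2n)\le1/2$. The interval $[n-\varepsilon n,n]$ contains at least $\varepsilon n$ integers $m$. Each of them satisfies $|S_m|\ge\varepsilon n$, and so $S_m^2/m^3\ge\varepsilon^2/n$. Therefore
$$\left(\frac{|S_n|}{2n}\right)^3\le\sum_{m\ge n/2}\frac{S_m^2}{m^3}\to0\quad\text{a.s.}\qquad\blacksquare$$

**Theorem 1** (Ryabko, Vovk and Gammerman [5]) *For every TCM $\Gamma$, learning function $\mathcal L$ and distribution $P$:*

- *Condition (2) implies that $\Gamma^{\mathcal L}$ is well calibrated.*
- *If $g_k$ equals a constant $c$ for all large $k$, then $U(\Gamma^{\mathcal L},P)$ and $U(\Gamma,P)$ exist and are equal.*

**Proof** We treat errors and uncertain predictions together. For $z=(x,y)$, let $f_k(z)$ be the indicator that the set $\Gamma(w_1,\dots,w_{k-1},x)$ misses $y$ (for the first statement) or has more than one element (for the second). Then $f_{k(t)}(z_t)$ is the indicator for $\Gamma^{\mathcal L}$ at trial $t$, and $e_k=f_k(w_k)$ is the indicator at trial $k$ for $\Gamma$ run on $w$. For $t$ in block $k$, set
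$$\xi_t=f_k(z_t)-f_k(w_k).$$

Take $t$ in block $k$ and any $u\le n_{k-1}$ other than $\mathcal L(n_k)$. *Swap the examples in positions $t$ and $\mathcal L(n_k)$*, that is, $z_t$ and $w_k$. This does not move $z_u,w_1,\dots,w_{k-1}$, whose positions are at most $n_{k-1}<t$ and differ from $\mathcal L(n_k)$. These examples determine $\xi_u$ and the function $f_k$, so the swap preserves $\xi_u$ and changes the sign of $\xi_t$. (If $t=\mathcal L(n_k)$, then $\xi_t=0$.) The swap also preserves $P^\infty$, whence
$$\mathbb E\,\xi_u\xi_t=-\mathbb E\,\xi_u\xi_t=0 .$$
Bounded block lengths satisfy (2), so under either hypothesis Lemma 1 gives
$$\sum_{t\le n}f_{k(t)}(z_t)=\sum_{t\le n}e_{k(t)}+o(n)\quad\text{a.s.} \tag{4}$$

For the second statement, all but finitely many blocks have length $c$, and (4) reads
$$\frac{\mathrm{Unc}_n(\Gamma^{\mathcal L})}{n}=\frac{e_1+\dots+e_{\lfloor n/c\rfloor}}{\lfloor n/c\rfloor}+o(1)\quad\text{a.s.}$$
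Thus $U(\Gamma^{\mathcal L})$ almost surely equals $U(\Gamma)$ evaluated on $w$. By invariance, permuting finitely many $w_k$ alters only finitely many $e_k$, and so does not alter the latter interval. The Hewitt–Savage law [2] says that a real measurable function of an i.i.d. sequence that is unchanged by finite permutations is almost surely constant. Hence both endpoints are almost surely constant. As $w$ has distribution $P^\infty$, the interval is $U(\Gamma,P)$.

For the first statement, the $e_k$ are independent with mean $\delta$. So Lemma 1 also applies to the variables $e_{k(t)}-\delta$, and (4) becomes $\mathrm{Err}_n(\Gamma^{\mathcal L})=\delta n+o(n)$ almost surely. $\blacksquare$

## 4 Remarks on the conditions of the theorem

**Conditions on the predictor.** Relation (4) holds under (2) for every region predictor. Beyond it, the second statement uses only invariance, and the first uses only that, with full feedback,
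$$\mathbb E\,(\mathrm{err}_j-\delta)(\mathrm{err}_k-\delta)=0\qquad(j<k). \tag{5}$$

For completeness, here is the standard exchangeability argument for (5) (cf. [7, 8]). The variable $\mathrm{err}_k$ does not depend on $\tau_j$. It is also unchanged when the first $j$ examples are permuted, with the random numbers left in place. So in (5) we may replace $\mathrm{err}_j$ by its average over $\tau_j$ and over these permutations. Among the $j$ scores, consider a maximal group of $r$ equal ones, exceeded by $q$ others. A random permutation puts a member of this group last with probability $r/j$, and then the left-hand side of (1), at the true label, is uniform on $[q/j,(q+r)/j]$. These intervals tile $[0,1]$. The average of $\mathrm{err}_j$ is therefore $\delta$, which proves (5).

A deterministic TCM, obtained by setting $\tau_t=1$ in (1), is invariant, so the second statement holds for it as well. Its regions contain those of the randomised TCM, so under (2) it satisfies $\limsup_n\mathrm{Err}_n(\Gamma^{\mathcal L})/n\le\delta$ almost surely.

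**Conditions on the teacher.** Neither the swap nor the bound (3) uses (2). For a randomised TCM we have
$$\mathrm{Err}_n(\Gamma^{\mathcal L})-\delta n=\sum_{t\le n}\xi_t+\sum_{t\le n}(e_{k(t)}-\delta).$$
Applying (3) to each sum gives, for every teacher and every $n$,
$$\mathbb E\left(\frac{\mathrm{Err}_n(\Gamma^{\mathcal L})}{n}-\delta\right)^2\le\frac{16}{n^2}\sum_{t\le n}g_{k(t)} .$$
If $n_k/n_{k-1}\to1$, then $g_{k(t)}=o(t)$ and the right-hand side tends to zero. The frequency of errors then tends to $\delta$ in probability, which is the sufficiency half of the criterion in [4].

## References

[1] Harold Davenport, Paul Erdős and William J. LeVeque. On Weyl's criterion for uniform distribution. *Michigan Mathematical Journal* 10, pp. 311–314, 1963.

[2] Edwin Hewitt and Leonard J. Savage. Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society* 80, pp. 470–501, 1955.

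[3] Russell Lyons. Strong laws of large numbers for weakly correlated random variables. *Michigan Mathematical Journal* 35, pp. 353–359, 1988.

[4] Ilia Nouretdinov and Vladimir Vovk. Criterion of calibration for transductive confidence machine with limited feedback. *Theoretical Computer Science* 364, pp. 3–9, 2006. Earlier version: On-line Compression Modelling Project, Working Paper 6, April 2003.

[5] Daniil Ryabko, Vladimir Vovk and Alex Gammerman. Online region prediction with real teachers. On-line Compression Modelling Project, Working Paper 7, March 2003.

[6] Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, pp. 264–280, 1971.

[7] Vladimir Vovk. On-line Confidence Machines are well-calibrated. *Proceedings of the Forty Third Annual Symposium on Foundations of Computer Science*, pp. 187–196. IEEE Computer Society, 2002.

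[8] Vladimir Vovk, Alex Gammerman and Glenn Shafer. *Algorithmic Learning in a Random World*. New York: Springer, 2005.
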